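\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ds}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Convergence for Private AdaGrad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Asi, Duchi,
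Fallah, Javidbakht and Talwar, the convergence bound for differentially private
AdaGrad with non-isotropic clipping and noise. The proof takes the expectation
of one deterministic inequality, which bounds the regret of AdaGrad on a
sequence of vectors different from the one it receives. It covers every compact
convex domain, batch size and moment $p\ge1$, with explicit constants, and it
closes a gap in the original argument for batches of more than one point. We
also prove the accompanying lower bounds directly from a counting identity,
without their logarithmic losses in the dimension.
\end{abstract}

\section{Introduction}

Private gradient methods clip each gradient and then add noise. Both operations
interfere with an adaptive method such as AdaGrad~\cite{DHS11,MS10}, which
learns its stepsizes from the gradients it sees. Asi et al.~\cite{ADFJT21}
respond by clipping to an ellipsoid and shaping the noise to match. Their main
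result~\cite[Theorem~2]{ADFJT21} says that the error of the resulting
algorithm, PAGAN, is of the order of the usual AdaGrad bound for the unclipped
gradients, plus a privacy cost governed by moments of the gradients.

Their proof first establishes a convergence theorem for biased AdaGrad, which it
completes by appeal to the standard analysis~\cite{Duc18}. It then imports a
bound on the bias of clipping~\cite{BD14} and separates out the noise. The
result is a bound in terms of the \emph{clipped} batch gradients. For batches of
one point this suffices. For larger batches another argument is needed, because
clipping can destroy cancellation: the numbers $3,-1,-1,-1$ have mean $0$, and
after clipping to $[-1,1]$ they have mean $-1/2$.

We prove the full statement in one pass. The usual telescoping sum assigns a
cost to each coordinate in each round, and this cost has two elementary upper
bounds. We use the first when clipping has at most doubled the size of the
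coordinate. Otherwise the coordinate is mostly clipping error, and we use the
second. The resulting deterministic inequality (Lemma~\ref{lem:regret}) handles
the effect of clipping on the direction and on the stepsizes together, and its
expectation is the theorem. The whole proof is in Appendices~\ref{app:regret}
and~\ref{app:pagan}. It takes about a page and quotes no regret bound or bias
lemma.

We also treat two companion results of~\cite{ADFJT21}; neither is needed for
the main theorem. The same computation analyzes PASAN, the variant with a scalar
stepsize. For that algorithm we show that the passage from clipped to unclipped
gradients can actually fail, so the extra argument is not a formality. Finally,
we give one direct proof of the lower bounds for the box and the ball, improving
them by factors of $\log^{5/2}d$ and $\log d$.

\subsection{Related Work}

We know of no proof of the PAGAN theorem other than the original. The
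telescoping sum~\eqref{eq:telescope} and the first bound
in~\eqref{eq:two-bounds} are the standard analysis of
AdaGrad~\cite{DHS11,MS10}, and the underlying square-root estimate appears in
Auer et al.~\cite{ACG02}. Paying for an error in the gradient with the diameter
of the domain is also standard; see \cite{ADFJT21} and Zhang and
Cutkosky~\cite{ZC25}. Related analyses on bounded domains include those of
Dorfman et al.~\cite{DYL24} for biased gradients and Liu~\cite{Liu25} for heavy
tails, both with scalar stepsizes, and that of van Erven et al.~\cite{ESKK21},
who separate outlying rounds from the rest. What we add is the
coordinate-by-coordinate choice between two bounds, which lets us measure the
clipping error in the norm of the ellipsoid while the algorithm works in a
different geometry.

Our lower bound uses the fingerprinting method of Bun et al.~\cite{BUV14}, in
the correlation form developed in~\cite{DSSUV15,BSU17}. Its privacy step is the
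usual one~\cite{SU17,CWZ21}. Asi et al.\ instead start from isotropic lower
bounds~\cite{BST14,TTZ15}, use group privacy and padding in the case of the box,
and restrict attention to coordinates of similar scale. Dagan et
al.~\cite{DJYZZ24} make a similar restriction for Gaussian means and also lose
logarithmic factors. We use a discrete version of the fingerprinting lemma in
which the empirical sum, rather than a population mean, is uniformly
distributed. Its range can be chosen separately for each coordinate, so all
scales contribute at once.

\section{Preliminaries and notation}

Let $\X\subset\R^d$ be compact and convex with more than one point, and let
$F(\cdot\,;z)$ be convex for each $z\in\Z$. A dataset
$\Ds=(z_1,\dots,z_n)\in\Z^n$ defines the empirical loss
\[
  f(x)=f(x;\Ds)=\frac1n\sum_{i=1}^nF(x;z_i),
\]
and $x^\star$ denotes a minimizer of $f$ over $\X$.

\begin{definition}[\cite{DMNS06,DKMMN06}]
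A mechanism $M$ is \emph{$(\eps,\delta)$-differentially private} if
$\P(M(\Ds)\in O)\le e^\eps\,\P(M(\Ds')\in O)+\delta$ for every event $O$
whenever $\Ds$ and $\Ds'$ differ in one entry.
\end{definition}

\paragraph{Notation}
Throughout, $\eps>0$, $C\succ0$ is diagonal, and $\|x\|_A=\sqrt{x^\top Ax}$. We
write $D$, $D_2$ and $D_C$ for the diameters of $\X$ in the norms
$\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_{C^{-1}}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
  \sum_{j=1}^d|a_j|\,|x_j-x'_j|\le D_C\|a\|_C
  \qquad\text{for } a\in\R^d \text{ and } x,x'\in\X.
\end{equation}
Superscripts index rounds, subscripts index coordinates, and
$v_j^{1:T}=(v_j^1,\dots,v_j^T)$.

\section{Private Adaptive Gradient Methods}\label{sec:algs}

Algorithm~\ref{alg} recalls the two methods of~\cite{ADFJT21}, with the
parameters used in their theorems. Here $\pi$ is the Euclidean projection onto
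the ellipsoid $\{g:\|g\|_C\le B\}$, and $0<\delta<1$. The absolute constant $c$
comes from their privacy analysis, which we do not use; our bounds hold for any
$c>0$. We number the points at which gradients are queried from $1$ to $T$ (see
Remark~\ref{rem:index}).

\begin{algorithm}[ht]
\caption{PAGAN and PASAN~\cite{ADFJT21}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset $\Ds$, point $x^1\in\X$, batch size $b$, number of rounds
$T=cn^2/b^2$, radius $B>0$
\FOR{$k=1$ to $T$}
\STATE Draw $z^k_1,\dots,z^k_b$ independently and uniformly from $\Ds$, and
take $g^{k,i}\in\partial F(x^k;z^k_i)$
\STATE $g^k=\frac1b\sum_{i}g^{k,i}$ and $\tilde g^k=\frac1b\sum_{i}\pi(g^{k,i})$
\STATE $\hat g^k=\tilde g^k+\xi^k$, with independent noise
$\xi^k\sim\mathcal N\big(0,\frac{B^2\log(1/\delta)}{b^2\eps^2}C^{-1}\big)$
\STATE PAGAN: $H_k=\diag(\|\hat g_1^{1:k}\|_2,\dots,\|\hat g_d^{1:k}\|_2)/D$;
\ PASAN: $H_k=(\sum_{i\le k}\|\hat g^i\|_2^2)^{1/2}I/D_2$
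\STATE $x^{k+1}$ is the $\|\cdot\|_{H_k}$-projection of
$x^k-H_k^{-1}\hat g^k$ onto $\X$
\ENDFOR
\STATE \textbf{Return} $\bar x^T=\frac1T\sum_{k=1}^Tx^k$
\end{algorithmic}
\end{algorithm}

In this section the dataset is fixed, and expectations are over the batches and
the noise.

\begin{assumption}\label{ass}
The subgradients of $F(\cdot\,;z)$ on $\X$ satisfy $\|g\|_C\le G(z;C)$, and
$\frac1n\sum_{i=1}^nG(z_i;C)^p\le\Gamma^p$ for some $p\ge1$ and $\Gamma>0$.
\end{assumption}

The hypothesis of~\cite{ADFJT21} is that this empirical $p$-norm is at most the
population quantity $G_{2p}(C)=\E_{z\sim P}[G(z;C)^{2p}]^{1/(2p)}$. In
particular, it implies Assumption~\ref{ass} with $\Gamma=2G_{2p}(C)$.

\subsection{Convergence of PAGAN}

The non-private rate and the scale of the noise are
\[
  R_{\rm ada}(T)=\frac1T\sum_{j=1}^d\E\sqrt{\sum_{k=1}^T(g_j^k)^2}
  \qquad\text{and}\qquad
  \kappa=\frac{\sqrt{\log(1/\delta)}\,\tr(C^{-1/2})}{n\eps}.
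\]
We prove the main theorem in Appendix~\ref{app:pagan}.

\begin{theorem}\label{thm:pagan}
Under Assumption~\ref{ass}, PAGAN with any radius $B>0$ satisfies
\begin{equation}\label{eq:general}
  \E[f(\bar x^T)-f(x^\star)]
  \le3DR_{\rm ada}(T)+\frac{3DB\kappa}{\sqrt c}+\frac{8D_C\Gamma^p}{B^{p-1}}.
\end{equation}
In particular, for $B=\Gamma\,(D_C/(D\kappa))^{1/p}$,
\begin{equation}\label{eq:main}
  \E[f(\bar x^T)-f(x^\star)]
  \le3DR_{\rm ada}(T)+\Big(8+\frac3{\sqrt c}\Big)
  D\,\Gamma\,\kappa^{\frac{p-1}p}\Big(\frac{D_C}{D}\Big)^{\frac1p}.
\end{equation}
\end{theorem}

With $\Gamma=2G_{2p}(C)$, this radius and the bound~\eqref{eq:main} are those of
\cite[Theorem~2]{ADFJT21}. The three terms in~\eqref{eq:general} are the costs
of optimization, noise and clipping, and the choice of $B$ balances the last
two. The constants are uniform over $p\ge1$, whereas the original proof carries
a factor $1/(p-1)$. The proof applies to any clipping rule that maps into the
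ellipsoid and fixes its points, including rescaling.

\subsection{Convergence of PASAN}

Let $\kappa_2=\sqrt{\log(1/\delta)\tr(C^{-1})}/(n\eps)$ and
$B=\Gamma\,(D_C/(D_2\kappa_2))^{1/p}$. With $\Gamma=2G_{2p}(C)$, the bound
stated for PASAN in \cite[Theorem~1]{ADFJT21} is
\begin{equation}\label{eq:pasan}
  \E[f(\bar x^T)-f(x^\star)]\le O(1)\,D_2\Bigg(
  \frac1T\sqrt{\sum_{k=1}^T\E\|g^k\|_2^2}
  +\Gamma\,\kappa_2^{\frac{p-1}p}\Big(\frac{D_C}{D_2}\Big)^{\frac1p}\Bigg),
\end{equation}
where $O(1)$ depends only on $c$. This statement needs a qualification, which we
establish in Appendix~\ref{app:pasan}.

\begin{proposition}\label{prop:pasan}
Under Assumption~\ref{ass}, PASAN satisfies~\eqref{eq:pasan} with $\tilde g^k$
in place of $g^k$. It satisfies~\eqref{eq:pasan} as written if $b=1$ or if $\X$
is a Euclidean ball. For general $b$ and $\X$, the bound as written can fail,
even under the hypothesis of~\cite{ADFJT21}.
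\end{proposition}

The version with $\tilde g^k$ is the one that the original proof reaches. The
two algorithms differ because, with a shared stepsize, clipping error in a
direction where $\X$ is thin slows progress in all the other directions.

\section{Lower bounds for private optimization}\label{sec:lb}

For the lower bounds, fix $\sigma_1,\dots,\sigma_d>0$ and take
$\Z=\prod_j[-\sigma_j,\sigma_j]$ and $f(x;\Ds)=-\ip{x}{\bar z}$, where $\bar z$
is the mean of $\Ds$. One argument, given in Appendix~\ref{app:lb}, covers both
domains considered in~\cite{ADFJT21}.

\begin{theorem}\label{thm:lb}
Let $\X=[-1,1]^d$ and $\theta=2/3$, or let $\X$ be the Euclidean unit ball and
$\theta=1$. Suppose that $\eps\le1$, $\delta\le1/(2n)$ and $\sqrt d\le2n\eps$.
Every $(\eps,\delta)$-differentially private $M:\Z^n\to\X$ satisfies
\[
  \sup_{\Ds\in\Z^n}\E\Big[f(M(\Ds);\Ds)-\min_{x\in\X}f(x;\Ds)\Big]
  \ge\frac{c_0}{n\eps}\Big(\sum_{j=1}^d\sigma_j^\theta\Big)^{1/\theta}
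\]
for an absolute constant $c_0>0$.
\end{theorem}

Theorems~4 and~5 of~\cite{ADFJT21} give these rates divided by $\log^{5/2}d$ and
$\log d$, respectively. Their statements leave absolute constants and the range
of $(\eps,\delta)$ implicit; their Appendix~D works with $\eps$ below a small
constant and $\delta=n^{-\omega(1)}$.

To compare with Theorem~\ref{thm:pagan} on the box, take $b=1$,
$C_{jj}=\sigma_j^{-4/3}$, $\Gamma^2=\sum_j\sigma_j^{2/3}$ and $B=2\Gamma$, and
let $p\to\infty$ in~\eqref{eq:general}. Since
$R_{\rm ada}(T)\le\sum_j\sigma_j/(\sqrt c\,n)$, the upper and lower bounds
differ by a factor $O(\sqrt{\log(1/\delta)})$.

\newpage
\appendix
\noindent{\Large\textbf{Appendix}}

\section{Convergence of AdaGrad with perturbed gradients}\label{app:regret}

In the following deterministic lemma, AdaGrad receives the vectors $h^k$, but
its regret is measured on other vectors $v^k$.

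\begin{lemma}\label{lem:regret}
Let $h^1,\dots,h^T\in\R^d$, where $h^1$ has no zero coordinate. Put
$s_j^k=\|h_j^{1:k}\|_2$ and $H_k=\diag(s^k)/D$. Let $x^1\in\X$, and let
$x^{k+1}$ be the $\|\cdot\|_{H_k}$-projection of $x^k-H_k^{-1}h^k$ onto $\X$.
Then for all $u\in\X$ and $v^1,\dots,v^T\in\R^d$,
\[
  \sum_{k=1}^T\ip{v^k}{x^k-u}
  \le3D\sum_{j=1}^d\|v_j^{1:T}\|_2+4D_C\sum_{k=1}^T\|v^k-h^k\|_C.
\]
\end{lemma}

\begin{proof}
Write $y^k=x^k-u$, $w^k=x^k-x^{k+1}$ and $\Delta^k=s^k-s^{k-1}$, with $s^0=0$.
The optimality condition for the projection is
\[
  \ip{h^k}{y^{k+1}}\le\ip{H_kw^k}{y^{k+1}}
  =\tfrac12\big(\|y^k\|_{H_k}^2-\|y^{k+1}\|_{H_k}^2-\|w^k\|_{H_k}^2\big).
\]
Add $\ip{h^k}{w^k}$, sum over $k$, and drop the term
$-\frac12\|y^{T+1}\|_{H_T}^2$. This gives
\begin{equation}\label{eq:telescope}
  \sum_k\ip{h^k}{y^k}\le\sum_{k,j}Q_j^k,
  \qquad\text{where}\quad
  Q=\frac{\Delta\,y^2}{2D}+hw-\frac{s\,w^2}{2D}
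\end{equation}
with the indices $k,j$ suppressed. Since $h^2=\Delta(2s-\Delta)$ and
$0\le\Delta\le s$, we have $\Delta^2\le h^2\le2s\Delta$. Also $|y|\le D$ and
$hw-sw^2/(2D)\le Dh^2/(2s)$. Hence
\begin{equation}\label{eq:two-bounds}
  Q\le\tfrac32D\Delta
  \qquad\text{and}\qquad
  Q\le|h|\big(\tfrac12|y|+|w|\big).
\end{equation}

Use the first bound for the rounds in $K_j=\{k:|h_j^k|\le2|v_j^k|\}$. The
increment $\sqrt{a+h^2}-\sqrt a$ is nonincreasing in $a$, so deleting the rounds
outside $K_j$ can only enlarge the remaining increments $\Delta_j^k$, which then
telescope. Thus
\[
  \sum_{k\in K_j}Q_j^k\le\tfrac32D\Big(\sum_{k\in K_j}(h_j^k)^2\Big)^{1/2}
  \le3D\|v_j^{1:T}\|_2.
\]
For $k\notin K_j$ we have $|h_j^k|\le2|v_j^k-h_j^k|$, so the second bound
and~\eqref{eq:cs} give
\[
  \sum_{j:\,k\notin K_j}Q_j^k
  \le\sum_j|v_j^k-h_j^k|\big(|y_j^k|+2|w_j^k|\big)\le3D_C\|v^k-h^k\|_C.
\]
Substitute these in~\eqref{eq:telescope} and add
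$\ip{v^k-h^k}{y^k}\le D_C\|v^k-h^k\|_C$ for each $k$.
\end{proof}

\section{Proofs of Section~\ref{sec:algs}}

\subsection{Proof of Theorem~\ref{thm:pagan}}\label{app:pagan}

Apply Lemma~\ref{lem:regret} with $h^k=\hat g^k$, $v^k=g^k+\xi^k$ and
$u=x^\star$; almost surely $\hat g^1$ has no zero coordinate. We take the
expectation of each of its three sums. The batch and the centered noise in round
$k$ are independent of $x^k$, so convexity gives
\begin{equation}\label{eq:convex}
  \sum_k\E\ip{v^k}{x^k-x^\star}\ge\sum_k\E[f(x^k)-f(x^\star)]
  \ge T\,\E[f(\bar x^T)-f(x^\star)].
\end{equation}
By the triangle inequality, Jensen's inequality and $b\sqrt T=\sqrt c\,n$,
\[
  \sum_j\E\|v_j^{1:T}\|_2
  \le\sum_j\E\|g_j^{1:T}\|_2+\sum_j\sqrt{T\,\E(\xi_j^1)^2}
  =T\Big(R_{\rm ada}(T)+\frac{B\kappa}{\sqrt c}\Big).
\]
Finally,
$\|g-\pi(g)\|_C\le2\|g\|_C\,\mathbf 1\{\|g\|_C>B\}\le2\|g\|_C^p/B^{p-1}$ for
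every $g$, so
\begin{equation}\label{eq:bias}
  \E\|v^k-h^k\|_C=\E\|g^k-\tilde g^k\|_C\le2\Gamma^p/B^{p-1}.
\end{equation}
Dividing by $T$ proves~\eqref{eq:general}. For the stated $B$ we have
$D_C\Gamma^p/B^{p-1}=DB\kappa$, and \eqref{eq:main} follows. \qed

\begin{remark}[Indexing]\label{rem:index}
In~\cite{ADFJT21} the loop runs from $0$ to $T-1$, the sums in the theorems run
from $1$ to $T$, and the proofs identify the two ranges. To bound the average of
the $T$ points obtained \emph{after} each update, add one round in the analysis
and discard the first, nonnegative, excess loss in~\eqref{eq:convex}. This costs
a factor of at most $2$, and the bound then involves all $T+1$ gradients.

No version of the theorem can omit the gradient at the starting point. Take
$F(x;z)=\max\{x,-x/(4T)\}$ on $[-1,1]$, start at $1$, and let $n\to\infty$ with
$T$ fixed and $p=2$. Noise, clipping and the privacy term vanish, and in the
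limit the next $T$ iterates lie in $[-1,-1/2]$. Their average has error at least
$1/(8T)$, while their gradients alone would give the bound $O(T^{-3/2})$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:pasan}}\label{app:pasan}

Let $s^k=(\sum_{i\le k}\|\hat g^i\|_2^2)^{1/2}$. Treating the whole vector as
one coordinate in~\eqref{eq:telescope} and in the first bound
of~\eqref{eq:two-bounds} gives
$\sum_k\ip{\hat g^k}{x^k-x^\star}\le\frac32D_2s^T$. By \eqref{eq:cs},
\eqref{eq:convex}, \eqref{eq:bias} and the same treatment of the noise,
\[
  \E[f(\bar x^T)-f(x^\star)]
  \le\frac{3D_2}{2T}\,\E\Big(\sum_k\|\tilde g^k\|_2^2\Big)^{1/2}
  +\frac{3D_2B\kappa_2}{2\sqrt c}+\frac{2D_C\Gamma^p}{B^{p-1}}.
\]
Jensen's inequality and the choice of $B$ give the first claim. If $b=1$, then
$\|\tilde g^k\|_2\le\|g^k\|_2$. If $\X$ is a ball, then
$D_2\|a\|_2\le D_C\|a\|_C$ for all $a$. By the triangle inequality
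and~\eqref{eq:bias}, replacing $\tilde g^k$ by $g^k$ then costs at most another
$3D_C\Gamma^p/B^{p-1}$.

For the counterexample, fix $\eps,\delta,c$ and $p=2$, and let the integer $m$
tend to infinity. Take
\[
  \X=[0,1]\times\{0\},\quad x^1=(1,0),\quad F(x;z)=x_1+Lzx_2,\quad
  C=\diag(1,L^{-2}),\quad b=m^{11},
\]
with $n$ so large that $T\ge m$. A fraction $1/(m^8+1)$ of the data equal
$-m^2$, the rest equal $m^{-6}$, and $P$ is their empirical distribution. Then
$\E z=0$, $\E z^2=m^{-4}$ and $\E z^4\le1$. With $G(z;C)=\sqrt{1+z^2}$, the
hypothesis of~\cite{ADFJT21} holds, $\Gamma=2G_4(C)\asymp1$, and $D_2=D_C=1$.
Choose $L$ so that the prescribed radius is $B=m^2/2$. Then
$\kappa_2\asymp m^{-4}$ and $L\asymp nm^{-4}\asymp m^7\sqrt T$. Since
$\E\|g^k\|_2^2=1+L^2m^{-15}$, the right side of~\eqref{eq:pasan} is
$O(m^{-1/2})$.

Only the rare gradients are clipped, so the i.i.d.\ variables $\hat g_2^k/L$
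have mean at least $(m^2-B)/(m^8+1)\ge m^{-6}/4$ and variance $O(m^{-15})$. For
i.i.d.\ variables of variance $\tau^2$, Doob's inequality for reversed
martingales says that all running means stay within $t$ of the expectation with
probability at least $1-\tau^2/t^2$. Thus, with probability $1-O(m^{-3})$, all
running means are at least $m^{-6}/8$, and so $s^k\ge L\sqrt k/(8m^6)$ for all
$k$. On this event the iterates travel a total distance of at most
$(8m^6/L)\sum_k|\hat g_1^k|/\sqrt k$. As $\E|\hat g_1^k|=O(1)$, this quantity
has expectation $O(m^6\sqrt T/L)=O(1/m)$. The left side of~\eqref{eq:pasan}
therefore tends to $1$. \qed

\section{Proofs of Section~\ref{sec:lb} (Lower bounds)}\label{app:lb}

\subsection{A counting identity}

We construct one column of the hard dataset. Its sum splits into small terms,
each of which is centered given the other entries.

\begin{lemma}\label{lem:column}
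For integers $1\le r\le n$, there are a random $y\in\{-1,0,1\}^n$, with sum $Y$,
and functions $\phi_i=\phi_i(y)$ such that
\[
  \E|Y|\ge\frac r2,\qquad Y=\sum_{i=1}^n\phi_i,\qquad
  \E[\phi_i\mid(y_l)_{l\ne i}]=0,\qquad|\phi_i|\le\frac{4r^2}n.
\]
\end{lemma}

\begin{proof}
Suppose first that $n-r$ is even. Draw $Y$ uniformly from $\{-r,-r+2,\dots,r\}$,
so that $\E|Y|\ge r/2$, and draw $y$ uniformly from the sign vectors with sum
$Y$. Let $R=r+1$ and $t_i=Y-y_i$, and let $N_i=(n+1+y_it_i)/2$ be the number of
entries equal to $y_i$. Define
\[
  \phi_i=y_i\,\frac{R^2-t_i^2}{4N_i}.
\]
Summing separately over the positive and the negative entries gives
\[
  \sum_i\phi_i=\frac{R^2-(Y-1)^2}4-\frac{R^2-(Y+1)^2}4=Y.
\]
(If one sign is absent, then $|Y|=r=n$ and its fraction is zero.)

Next, fix the entries other than $y_i$. If $|t_i|=R$, then $\phi_i=0$. Otherwise
both values of $y_i$ are possible. A possible vector with $a$ positive entries
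has probability $a!\,(n-a)!/(R\,n!)$, so the two values of $y_i$ have
probabilities proportional to their values of $N_i$. Hence $\phi_i$ has
conditional mean zero.

Finally, put $u=y_it_i\in[-R,R]$. Since $n+1\ge R$,
\[
  2R^2(n+1+u)-(n+1)(R^2-u^2)=(n+1)(R^2+u^2)+2R^2u\ge R(R+u)^2\ge0,
\]
which says that $|\phi_i|\le R^2/(n+1)$. If $n-r$ is odd, use this construction
with $n-1$ entries and set $y_n=\phi_n=0$. In both cases
$|\phi_i|\le R^2/n\le4r^2/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

By scaling, assume $\sum_j\sigma_j^\theta=1$. Put
$\rho_j=\sigma_j^{-\theta/2}\ge1$ and $\lambda=1/(256\eps)$. Let $q=1$ for the
box and $q=2$ for the ball, so that $\max_{x\in\X}\ip xa=\|a\|_q$. In both
cases,
\begin{equation}\label{eq:weights}
  (\sigma_j\rho_j)^q=\sigma_j^\theta
  \qquad\text{and}\qquad
  \sum_j(\sigma_j\rho_j^2x_j)^2\le1\quad\text{for all }x\in\X.
\end{equation}
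We show that the worst-case error is at least a constant times $\lambda/n$.

Suppose first that $\lambda\rho_j\ge1$ for all $j$. Draw independent columns
$(y_{ij})_{i\le n}$ from Lemma~\ref{lem:column} with
$r_j=\min\{n,\lfloor\lambda\rho_j\rfloor\}$. Denote their sums by $Y_j$ and
their functions by $\phi_{ij}$, and let $\Ds$ have entries
$z_{ij}=\sigma_jy_{ij}$. The coordinates with $\sigma_j^\theta\ge1/(2d)$ carry
at least half of $\sum_j\sigma_j^\theta$. They satisfy
$\lambda\rho_j\le\lambda\sqrt{2d}\le n$, and hence $r_j\ge\lambda\rho_j/2$. By
Jensen's inequality and~\eqref{eq:weights},
\begin{equation}\label{eq:opt}
  n\,\E\max_{x\in\X}\ip x{\bar z}=\E\|(\sigma_jY_j)_j\|_q
  \ge\tfrac12\|(\sigma_jr_j)_j\|_q\ge\lambda/8.
\end{equation}

To bound the value that $M$ attains, write $n\ip x{\bar z}=\sum_iW_i(x)$ with
$W_i(x)=\sum_j\sigma_j\phi_{ij}x_j$. Let $V=4\lambda^2/n$. By
Lemma~\ref{lem:column} and~\eqref{eq:weights}, we have
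$\sum_j(\sigma_j\phi_{ij}x_j)^2\le V^2$ on $\X$, and so $|W_i|\le\sqrt d\,V$.
Let $M_i$ be the output of $M$ when $z_i$ is replaced by $0$. Given $M_i$ and
the other rows, the variables $\phi_{i1},\dots,\phi_{id}$ are independent and
centered. Therefore $\E W_i(M_i)=0$ and $\E|W_i(M_i)|\le V$. Conditionally on
$\Ds$, integrate the privacy inequality over the level sets of the positive and
negative parts of $W_i$:
\[
  \E W_i^+(M(\Ds))\le e^\eps\,\E W_i^+(M_i)+\delta\sqrt d\,V,
  \qquad
  \E W_i^-(M(\Ds))\ge e^{-\eps}\,\E W_i^-(M_i)-\delta\sqrt d\,V.
\]
Average over $\Ds$ and subtract. Since $1-e^{-\eps}\le e^\eps-1\le2\eps$ and
$\delta\sqrt d\le\eps$, we get $\E W_i(M(\Ds))\le4\eps V$. Summing over $i$,
\[
  n\,\E\ip{M(\Ds)}{\bar z}\le16\eps\lambda^2=\lambda/16.
\]
Together with~\eqref{eq:opt}, this gives expected error at least
$\lambda/(16n)$.

It remains to treat the case that $\lambda\rho_j<1$ for some $j$. Then
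$2^{-8}\le\lambda<1$, so
$\sigma_j>\lambda^{2/\theta}\ge\lambda^3\ge2^{-16}\lambda$. Consider the
neighboring datasets $\Ds_\pm=(\pm\sigma_je_j,0,\dots,0)$, and let
$a_+=\P(M(\Ds_+)_j\le0)$ and $a_-=\P(M(\Ds_-)_j>0)$. Privacy gives
$1-a_+\le e\,a_-+1/2$, so $\max\{a_+,a_-\}\ge1/8$. On one of these datasets the
expected error is therefore at least $\sigma_j/(8n)\ge2^{-19}\lambda/n$. \qed

\end{document}
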